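# A Generalization Bound for Locally Linear Support Vector Machines with Learned Convex Partitions

Claude

*Autonomous unpublished manuscript*

## Abstract

A locally linear support vector machine (LLSVM) divides the input space into $\kappa$ cells and uses one linear classifier in each. Wang, Zhang, Fan and Ye bounded its risk when the cells are fixed before the data are seen. In practice the cells are learned. We prove a bound that holds simultaneously for all partitions into convex cells and keeps their complexity term, including its constant. Up to a logarithm that does not involve the sample size $n$, learning the partition costs $\sqrt{(\kappa D+\kappa^2)/n}$. Here $D$ is the smaller of the dimension and the squared radius-to-margin ratio of the partition. Existing techniques give $\kappa^2D$ in place of $\kappa D+\kappa^2$. The gain comes from a rigidity property of convex partitions. We also show that both $\kappa D$ and $\kappa^2$ are necessary.

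## 1 Introduction

Linear support vector machines are cheap to evaluate, and their generalization is now known very precisely [Larsen and Schalburg, 2025; Hanneke and Kontorovich, 2026]. LLSVMs obtain nonlinear boundaries by using a different linear machine in each cell of a partition. Wang *et al.* [2015] proposed a hierarchical model of this kind, HMLSVMs, and proved a Rademacher bound for LLSVMs. Their proof needs a partition that is independent of the training set, whereas their algorithm builds the partition from that set. Earlier results on learned partitions fall into two groups.

The first group restricts the form of the partition. Bennett *et al.* [2000] treat decision trees with linear splits, and Gottlieb *et al.* [2022] treat a single polyhedron. In such models, $\kappa$ cells are described by $O(\kappa)$ hyperplanes.

The second group applies to general partitions. Lugosi and Nobel [1996] count the ways in which a family of partitions can divide a sample. Attias and Kontorovich [2024] show that a sup-norm Lipschitz aggregation of $k$ affine functions has fat-shattering dimension $O(k\ln k\cdot R^2/\gamma^2)$ at radius $R$ and margin $\gamma$. A partition into $\kappa$ convex cells can need on the order of $\kappa^2$ hyperplanes. These methods pay for each hyperplane separately, which gives complexity $\kappa^2D$ up to logarithms, with $D=\min\{d,R^2/\gamma^2\}$ in dimension $d$. We know of no better bound for general convex partitions.

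This paper shows that the hyperplanes need not be paid for separately, because the cells have to fit together. First, we prove that all their normals are determined by $\kappa-1$ of them through three-term linear relations. Second, we extend the theorem of Wang *et al.* to every learned convex partition, with complexity $\kappa D+\kappa^2$. This saves a factor of order $\min\{\kappa,D\}$, up to the logarithm. Third, we prove lower bounds that match up to that logarithm. In particular, the original inequality becomes false when the partition is learned.

Section 2 describes the structure of convex partitions. Section 3 proves the generalization bound, Section 4 gives the lower bounds, and Section 5 concludes.

## 2 Description of Convex Partitions

We use the following notation.

- $\mathcal Z$: an open convex subset of $\mathbb R^d$, possibly all of it.
- $\{\mathcal Z_t\}_{t=1}^\kappa$: a *convex partition*, meaning disjoint convex Borel sets with union $\mathcal Z$. We take $\kappa\ge2$ and allow empty cells.
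- $\operatorname{depth}(x)$: the distance from $x\in\mathcal Z_t$ to $\mathbb R^d\setminus\mathcal Z_t$.
- $C$: an absolute constant that may change from line to line.

### 2.1 Walls of a Partition

Let $T$ index the cells with nonempty interior, and let $O_t$ be the interior of $\mathcal Z_t$. The closures of the $O_t$, $t\in T$, cover $\mathcal Z$. Separate each pair of these sets by a hyperplane. The part of $\mathcal Z$ lying strictly on the side of $O_t$ of all its separating hyperplanes is open and misses the other closures, so it equals $O_t$. After deleting redundant inequalities, we have

$$O_t=\{x\in\mathcal Z:\ e_{tj}h_j(x)>0\ \text{ for all } j\in J_t\},\qquad h_j(x)=\langle a_j,x\rangle+\beta_j. \tag{1}$$

Here $\|a_j\|=1$, $e_{tj}=\pm1$ and $|J_t|\le\kappa-1$. The distinct hyperplanes $\{h_j=0\}$, $j=1,\dots,m$, that occur in (1) are the *walls*, and $m\le\kappa(\kappa-1)/2$.

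A point of $\mathcal Z$ that is on no wall lies in exactly one $O_t$. Since no inequality is redundant, each face

$$F_{tj}=\{x\in\mathcal Z:\ h_j(x)=0,\ e_{tl}h_l(x)>0\text{ for } l\in J_t\setminus\{j\}\},\qquad j\in J_t,$$

is nonempty and relatively open in its wall.

Put $g_t(x)=\min_{j\in J_t}e_{tj}h_j(x)$, with $\min\emptyset=+\infty$. For $\tau\ge0$ and $x\in\mathcal Z$, define

$$\lambda_\tau(x)=\begin{cases}t&\text{if } g_t(x)>\tau \text{ for some } t\in T,\\ *&\text{otherwise.}\end{cases}$$

The value $\lambda_\tau(x)$ is either the index of the cell of $x$ or the symbol $*$. As $\tau$ increases, it changes at most once, from the index to $*$. It is the index whenever $\operatorname{depth}(x)>\tau$.

### 2.2 Rigidity of the Walls

A *short relation* is a vector $\alpha\in\mathbb R^m$ with at most three nonzero entries such that $\sum_j\alpha_ja_j=0$. Let $\mathcal V\subseteq\mathbb R^m$ be the orthogonal complement of all short relations.

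**Lemma 1.** *For every convex partition into $\kappa$ cells, $\dim\mathcal V\le\kappa-1$.*

The proof moves the walls parallel to themselves and shows that the motion is determined by its effect on the masses of the cells. It is modelled on the Brunn–Minkowski proof of Minkowski's uniqueness theorem. Aurenhammer *et al.* [1998] prove Minkowski-type theorems for power diagrams, and León and Ziegler [2018] study spaces of general convex partitions. Step 3 uses the argument of Maurey [1991].

*Proof.* Assume $m\ge1$. Choose a compact convex $K\subset\mathcal Z$ whose interior meets every face $F_{tj}$. Let $\omega(x)=e^{-\|x\|^2/2}$. For $c\in\mathcal V$ and small real $s$, set

$$K_t(s)=\{x\in K:\ e_{tj}(h_j(x)-sc_j)>0\text{ for all } j\in J_t\},\qquad p_t(s)=\int_{K_t(s)}\omega .$$

Then $p_t(0)>0$ for every $t\in T$.

**Step 1: The moved cells almost tile $K$.** Suppose the normals indexed by $J\subseteq\{1,\dots,m\}$ span at most two dimensions. Choose a basis among them, and a vector $v_J$ with $\langle a_j,v_J\rangle=c_j$ on that basis. Since $c$ is orthogonal to the short relations, the same equation holds for all $j\in J$. Let $M_0$ exceed all $|c_j|$ and all of the finitely many $\|v_J\|$.

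For $x\in K$, let $J=\{j:|h_j(x)|\le M_0|s|\}$. If the corresponding normals span at most two dimensions, then

$$\operatorname{sgn}(h_j(x)-sc_j)=\operatorname{sgn}h_j(x-sv_J)\quad\text{for all }j.$$

Indeed, the two arguments are equal for $j\in J$, and both have the sign of $h_j(x)$ for $j\notin J$. For small $s$, compactness gives $x-sv_J\in\mathcal Z$. So almost every such $x$ lies in exactly one $K_t(s)$.

Every other $x\in K$ is within $M_0|s|$ of three walls with independent normals. These points have volume $O(|s|^3)$. Therefore

$$\sum_{t\in T}p_t(s)=\sum_{t\in T}p_t(0)+O(|s|^3). \tag{2}$$

**Step 2: First variation.** Outside a set of volume $O(s^2)$, a point of $K$ is within $M_0|s|$ of at most one wall. Integrating across each wall gives, for continuous $\psi$,

$$\int_{K_t(s)}\psi=\int_{K_t(0)}\psi-s\sum_{j\in J_t}e_{tj}c_j\int_{F_{tj}\cap K}\psi+o(s), \tag{3}$$

where the last integrals use surface measure. Thus $c\mapsto(p_t'(0))_{t\in T}$ is linear on $\mathcal V$. By (2), its image lies in the space of vectors with sum zero, which has dimension at most $\kappa-1$. It remains to prove that this map is injective.

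**Step 3: Strict log-concavity.** Let $\varphi$ be 1-Lipschitz, and put $\mu_t(s)=p_t(s)^{-1}\int_{K_t(s)}\varphi\omega$. For real $\theta$,

$$\omega\Big(\frac{x+y}2\Big)^2=\omega(x)\omega(y)e^{\|x-y\|^2/4}\ge e^{-\theta^2}\,\omega(x)e^{\theta\varphi(x)}\,\omega(y)e^{-\theta\varphi(y)}.$$

If $x\in K_t(s)$ and $y\in K_t(-s)$, their midpoint is in $K_t(0)$. The Prékopa–Leindler inequality states that nonnegative integrable functions with $f_0(\frac{x+y}2)^2\ge f_1(x)f_2(y)$ for all $x,y$ satisfy $(\int f_0)^2\ge\int f_1\int f_2$. Apply it, then apply Jensen's inequality, and take $\theta=(\mu_t(s)-\mu_t(-s))/2$. The result is

$$p_t(0)^2\ge p_t(s)\,p_t(-s)\exp\Big(\tfrac14\big(\mu_t(s)-\mu_t(-s)\big)^2\Big). \tag{4}$$

**Step 4: Injectivity.** Suppose $p_t'(0)=0$ for all $t$. Then $p_t(\pm s)/p_t(0)=1+o(s)$. Taking logarithms in (4) yields

$$p_t(s)+p_t(-s)-2p_t(0)\le-p_t(0)\,\mu_t'(0)^2s^2+o(s^2).$$

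Summing over $t$ and using (2) shows that $\mu_t'(0)=0$ for every $t$ and every $\varphi$.

Given a wall $j$, choose $t$ with $j\in J_t$. Let $\varphi\ge0$ be a small bump centred at a point of $F_{tj}\cap\operatorname{int}K$ and vanishing on the other walls of cell $t$. By (3),

$$0=\mu_t'(0)=-\frac{e_{tj}c_j}{p_t(0)}\int_{F_{tj}\cap K}\varphi\omega.$$

The integral is positive, so $c_j=0$. Hence $c=0$. □

From now on, append zero vectors so that there are exactly $m=\kappa^2$ normals. This does not change $\dim\mathcal V$. Let $\mathbf a$ be the matrix with rows $a_j^\top$.

Take a maximal independent set of short relations. By Lemma 1, at most $\kappa-1$ standard basis vectors complete it to a basis of $\mathbb R^m$. Use this basis as the rows of a matrix $M$, with the standard vectors first, and rescale one row so that $\det M=1$. With $Y=M\mathbf a$, we obtain

$$\mathbf a=\operatorname{adj}(M)\,Y, \tag{5}$$

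where each row of $M$ has at most three nonzero entries and only the first $\kappa$ rows of $Y$ can be nonzero. In particular, the normals span at most $\kappa$ dimensions.

### 2.3 Combinatorial Complexity

Define a class $\mathcal R_k$ of maps $\mathbb R^k\to\{1,\dots,\kappa,*\}$ as follows. Choose vectors $a_1,\dots,a_{\kappa^2}\in\mathbb R^k$ of the form (5), and a set $T\subseteq\{1,\dots,\kappa\}$. Give each $t\in T$ at most $\kappa$ tests of the form $\pm\langle a_j,x\rangle>\beta$, each with its own threshold. The map returns the first $t$ whose tests all pass, and $*$ if there is none. By (5), every $\lambda_\tau$ is the restriction of a member of $\mathcal R_d$.

We use the Warren–Pollack–Roy bound [Matoušek, 2002, Theorem 6.2.1]: if $l\ge p\ge2$, then $l$ real polynomials of degree at most $m$ in $p$ variables have at most $(50ml/p)^p$ sign patterns. The next proof combines the counting method of Goldberg and Jerrum [1995] with the sampling argument of Dudley [1978].

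**Lemma 2.** *Let $p=\kappa k+4\kappa^2$.*

*(i) On any $q\ge p$ points, $\mathcal R_k$ induces at most $(150\kappa^6q/p)^p$ labelings.*

*(ii) For any $N$ points and $\varepsilon\in(0,1)$, there is a set of at most $\exp(2p\ln(450\kappa^6/\varepsilon))$ labelings such that every member of $\mathcal R_k$ agrees with one of them at all but $\varepsilon N$ points.*

*Proof.* (i) The set $T$, the signs and indices of the tests, and three allowed positions in each row of $M$ can be chosen in at most $2^\kappa(2m+1)^mm^{3m}\le(3m)^p$ ways. The remaining parameters are $3m$ entries of $M$, $\kappa k$ entries of $Y$, and $m$ thresholds, so there are $p$ of them. The tests on $q$ points are decided by the signs of at most $mq$ polynomials of degree at most $m$ in these parameters. The count is therefore at most $(3m)^p(50m^2q/p)^p$.

(ii) Take a maximal set of induced labelings that pairwise differ at more than $\varepsilon N$ points, and call its size $Q$. It has the required covering property. We may assume $u=(\ln Q)/p\ge1$.

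Sample $q=\lceil2\varepsilon^{-1}\ln Q\rceil$ of the points independently. A given pair of labelings agrees on the sample with probability at most $Q^{-2}$, so some sample distinguishes all pairs. Since $p\le q\le3pu/\varepsilon$, part (i) gives $u\le\ln(450\kappa^6u/\varepsilon)$. The claim follows from $\ln u\le u/2$. □

## 3 Generalization Error Bound for LLSVMs with Learned Partitions

Let $(x_i,y_i)_{i=1}^n$ be independent draws from a distribution on $\mathcal Z\times\{-1,1\}$, and write $\tilde x=[x^\top\,1]^\top$. Fix $B,r>0$. An LLSVM $f$ consists of a partition and weights with $\|\tilde w_t\|\le B$, and it takes the value $\langle\tilde w_t,\tilde x\rangle$ on $\mathcal Z_t$. Its risk is $L(f)=\mathbb P(yf(x)\le0)$. With $\ell(u)=\min\{1,\max\{0,1-u/r\}\}$, define

$$L_{emp}(f)=\frac1n\sum_{i=1}^n\ell(y_if(x_i)),\qquad \Gamma(f)=\frac{2B}{nr}\sum_{t=1}^\kappa\Big(\sum_{i:\,x_i\in\mathcal Z_t}\|\tilde x_i\|^2\Big)^{1/2}.$$

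As usual, events involving suprema are assumed measurable. The known result is the following.

**Theorem 1** [Wang *et al.*, 2015, Theorem 2]. *Fix the partition in advance. With probability at least $1-\delta$, every LLSVM on it satisfies*

$$L(f)\le L_{emp}(f)+\Gamma(f)+3\sqrt{\ln(2/\delta)/(2n)}.$$

For $\gamma\ge0$, let $L^\gamma_{emp}(f)$ be the same average as $L_{emp}(f)$, except that points of depth at most $\gamma$ receive loss 1. Thus $L^0_{emp}=L_{emp}$ whenever no training point lies on a cell boundary. Our main result is the following.

**Theorem 2.** *Suppose $\|x\|\le R$ almost surely. Put $\rho=B\sqrt{R^2+1}/r$ and $D_\gamma=\min\{d,R^2/\gamma^2\}$, with $D_0=d$. For $\delta\in(0,1)$, with probability at least $1-\delta$, the following holds simultaneously for all $\kappa\ge2$, all $\gamma\ge0$, all convex partitions into $\kappa$ cells and all LLSVMs $f$ on them:*

$$L(f)\le L^\gamma_{emp}(f)+\Gamma(f)+C\sqrt{\frac{(\kappa D_\gamma+\kappa^2)\ln(\kappa+\rho)+\ln(1/\delta)}{n}}. \tag{6}$$

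We first remove the dimension from Lemma 2. Given a partition and an interval $I\subset[0,\infty)$, call a label *$I$-valid* at $x$ if it equals $\lambda_\tau(x)$ for some $\tau\in I$. The Gaussian perturbation in the next proof is the one familiar from PAC-Bayes margin bounds [Langford and Shawe-Taylor, 2002]. By (5), it need only be applied to $\kappa$ directions.

**Lemma 3.** *Fix $x_1,\dots,x_N\in\mathcal Z$ of norm at most $R$, an interval $I=[\tau-\Delta,\tau+\Delta]\subset[0,\infty)$, and $\varepsilon\in(0,1/2]$. There is a random set $\mathcal A(I,\varepsilon)$ of labelings of these points that always satisfies*

$$\ln|\mathcal A(I,\varepsilon)|\le C(\kappa D_\Delta+\kappa^2)\ln(\kappa/\varepsilon)$$

*and has the following property. For each fixed convex partition into $\kappa$ cells, with probability at least $1-\varepsilon$, some member is $I$-valid at all but $\varepsilon N$ points.*

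*Proof.* If $D_\Delta=d$, use Lemma 2(ii) for $\mathcal R_d$. Otherwise put

$$\nu^2=\frac{\Delta^2}{2R^2\ln(8\kappa^2/\varepsilon)}.$$

Draw $\lceil2e^{\kappa/(2\nu^2)}\ln(1/\varepsilon)\rceil$ independent $\kappa\times d$ matrices $G$ with independent $N(0,\nu^2)$ entries. For each, take the set given by Lemma 2(ii) for $\mathcal R_\kappa$, the points $Gx_i$, and accuracy $\varepsilon/2$. The union of these sets has the stated size.

Fix a partition. Let $A$ be a $\kappa\times d$ matrix whose nonzero rows form an orthonormal basis of the span of its normals. Then $\|A\|_F^2\le\kappa$. The vectors $a_j'=Aa_j$ have the form (5), have norm at most 1, and satisfy $\langle a_j',Ax\rangle=\langle a_j,x\rangle$.

Let $\mathcal S$ be the set of matrices $H$ such that $\max_j|\langle a_j',Hx_i\rangle|\le\Delta$ for all but $\varepsilon N/2$ indices $i$. For $H=G$, the Gaussian tail bound shows that each index fails with probability at most $\varepsilon/4$. Markov's inequality gives $\mathbb P(G\in\mathcal S)\ge1/2$. Since $\mathcal S=-\mathcal S$, a change of variables gives

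$$\mathbb P(G-A\in\mathcal S)=e^{-\|A\|_F^2/(2\nu^2)}\,\mathbb E\big[\mathbf 1_{\mathcal S}(G)\cosh(\langle G,A\rangle/\nu^2)\big]\ge\tfrac12e^{-\kappa/(2\nu^2)}.$$

So with probability at least $1-\varepsilon$, one of the drawn matrices has $G-A\in\mathcal S$.

For that matrix, label $x_i$ using the tests $e_{tj}(\langle a_j',Gx_i\rangle+\beta_j)>\tau$, $j\in J_t$. This labeling is induced by $\mathcal R_\kappa$. Consider an index outside the $\varepsilon N/2$ exceptions. If its label is $t$, then $g_t(x_i)>\tau-\Delta$, so the label is $\lambda_{\tau-\Delta}(x_i)$. If its label is $*$, then $g_t(x_i)\le\tau+\Delta$ for all $t$, so the label is $\lambda_{\tau+\Delta}(x_i)$. Passing to the cover changes at most $\varepsilon N/2$ further labels. □

A single application of Lemma 3 would leave a factor $\ln n$ in (6). We avoid it by chaining inside a fixed margin. Chaining at a prescribed scale is also used by Alon *et al.* [2026] for general function classes.

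*Proof of Theorem 2.* First fix $\kappa$ and $\gamma$, and write $V=(\kappa D_\gamma+\kappa^2)\ln(\kappa+\rho)$.

**Step 1: A second sample.** Let $u>0$ be chosen later. Let $\operatorname{err}'(f)$ count the errors of $f$ on an independent sample of size $n$. For fixed $f$, Chebyshev's inequality gives $\operatorname{err}'(f)\ge nL(f)-\sqrt n$ with probability at least $3/4$. Hence the probability that some $f$ has

$$nL(f)>nL^\gamma_{emp}(f)+n\Gamma(f)+u+\sqrt n \tag{7}$$

is at most $4/3$ times the probability that some $f$ has

$$\operatorname{err}'(f)>nL^\gamma_{emp}(f)+n\Gamma(f)+u. \tag{8}$$

By exchangeability, we may fix all $N=2n$ examples and split them at random. Take independent uniform signs $\sigma_1,\dots,\sigma_n$, put $\sigma_{n+i}=-\sigma_i$, and let the training set be $S_\sigma=\{i:\sigma_i=-1\}$.

**Step 2: A chain of labelings.** For $k\ge0$, put

$$\varepsilon_k=\frac{16^{-k}}{8(1+\rho)^2},\qquad I_k=[\,2^{-k-2}\gamma,\ (1-2^{-k-2})\gamma\,].$$

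Choose $k_*$ with $2\varepsilon_{k_*}N<1$. For $k\ge1$, let $I_k^-$ and $I_k^+$ be the closed intervals of length $2^{-k-2}\gamma$ that extend $I_{k-1}$ to $I_k$ on the left and on the right. Independently of $\sigma$, draw the sets $\Pi_0=\mathcal A(I_0,\varepsilon_0)$ and $\mathcal A(I_k^\pm,\varepsilon_k)$ for $1\le k\le k_*$.

Given $\pi\in\Pi_{k-1}$ and $\pi^\pm\in\mathcal A(I_k^\pm,\varepsilon_k)$, define

$$\pi'(i)=\begin{cases}\pi(i)&\text{if }\pi(i)\in\{\pi^-(i),\pi^+(i)\},\\ \pi^+(i)&\text{otherwise.}\end{cases}$$

Let $\Pi_k$ consist of all such $\pi'$. Call $(\pi,\pi')$ a *link of level $k$* if the two labelings differ at no more than $n_k=4\varepsilon_{k-1}N$ indices. By Lemma 3, both $|\Pi_k|$ and the number of links of level $k$ are at most $e^{H_k}$, where $H_k=C4^k(k+1)V$.

Fix a partition, and suppose that $\pi^\pm(i)$ are $I_k^\pm$-valid. Then $\pi'(i)$ is $I_k$-valid, since it equals one of them. If in addition $\pi(i)$ is $I_{k-1}$-valid, then $\pi'(i)=\pi(i)$. This is because $I_{k-1}$ lies between $I_k^-$ and $I_k^+$, and $\lambda_\tau(x_i)$ changes at most once.

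With probability at least $1-2\sum_k\varepsilon_k\ge1/2$, all the random sets succeed for this partition. We then obtain labelings $\pi_0,\dots,\pi_{k_*}$ such that $\pi_k$ is $I_k$-valid at all but $2\varepsilon_kN$ points. Consecutive labelings differ at no more than $2(\varepsilon_{k-1}+\varepsilon_k)N\le n_k$ points, so they form links. The last labeling is $[0,\gamma]$-valid everywhere.

**Step 3: The local classifiers.** For weights $W=(\tilde w_t)$, put $\phi_i(\pi,W)=\ell(y_i\langle\tilde w_{\pi(i)},\tilde x_i\rangle)$, with $\phi_i=1$ if $\pi(i)=*$. Let $\xi_i$ be independent uniform signs. The contraction inequality [Meir and Zhang, 2003] says that coordinatewise $(1/r)$-Lipschitz maps multiply a Rademacher average by at most $1/r$. As in the proof of Theorem 1, it combines with the Cauchy–Schwarz and Jensen inequalities to give, for any index set $E$,

$$\mathfrak R_\pi(E):=\mathbb E_\xi\sup_W\sum_{i\in E}\xi_i\phi_i(\pi,W)\le\frac Br\sum_t\Big(\sum_{i\in E,\ \pi(i)=t}\|\tilde x_i\|^2\Big)^{1/2}\le\rho\sqrt{\kappa|E|}. \tag{9}$$

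Define

$$\Phi(\pi)=\sup_W\sum_{i=1}^N\sigma_i\phi_i(\pi,W)-2\,\mathfrak R_\pi(S_\sigma).$$

Suppose that $f$ satisfies (8), and that $\pi$ is $[0,\gamma]$-valid everywhere for the partition of $f$. Use the weights of $f$. On the second sample, $\phi_i$ is at least the error indicator of $f$. On the training set, it is at most the loss counted in $L_{emp}^\gamma(f)$. Moreover, $\pi(i)=t$ implies $x_i\in\mathcal Z_t$, so (9) gives $2\mathfrak R_\pi(S_\sigma)\le n\Gamma(f)$. Consequently $\Phi(\pi)>u$.

For each $\sigma$ at which (8) occurs, fix one such $f$ before drawing the random sets. Step 2 then gives

$$\mathbb P\big((8)\text{ occurs}\big)\le2\,\mathbb P\big(\text{some chain of links }\pi_0,\dots,\pi_{k_*}\text{ has }\Phi(\pi_{k_*})>u\big). \tag{10}$$

**Step 4: Summing along the chain.** Condition on the random sets. For any fixed split $\sigma'$, the signs $\sigma_i$ are independent within $S_{\sigma'}$, and also within $S_{-\sigma'}$. So the supremum in $\Phi(\pi)$ has mean at most $\mathfrak R_\pi(S_{\sigma'})+\mathfrak R_\pi(S_{-\sigma'})$. Averaging over $\sigma'$ gives $\mathbb E\Phi(\pi)\le0$. Swapping one pair changes $\Phi(\pi)$ by at most 4. McDiarmid's inequality therefore gives, for $z>0$,

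$$\mathbb P\big(\Phi(\pi)>\sqrt{8nz}\big)\le e^{-z}. \tag{11}$$

Now take a link $(\pi,\pi')$ of level $k$, and let $E$ be the set on which the labelings differ. By (9), $\mathfrak R_\pi(S_\sigma)-\mathfrak R_{\pi'}(S_\sigma)\le2\rho\sqrt{\kappa n_k}$. Thus

$$\Phi(\pi')-\Phi(\pi)\le\sup_W\sum_{i\in E}\sigma_i\big(\phi_i(\pi',W)-\phi_i(\pi,W)\big)+4\rho\sqrt{\kappa n_k}.$$

Split this sum according to the two labelings and according to whether $i\le n$. By (9), the supremum has mean at most $4\rho\sqrt{\kappa n_k}$. It depends on at most $n_k$ independent signs, each of which changes it by at most 4. Hence

$$\mathbb P\big(\Phi(\pi')-\Phi(\pi)>8\rho\sqrt{\kappa n_k}+\sqrt{8n_kz}\big)\le e^{-z}. \tag{12}$$

Let $z_k=H_k+k+\ln(6/\delta)$. Apply (11) with $z_0$ to all of $\Pi_0$, and (12) with $z_k$ to all links of level $k$. Except with probability $\sum_ke^{-k}\delta/6\le\delta/3$, every chain has $\Phi(\pi_{k_*})\le u$, where

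$$u:=\sqrt{8nz_0}+\sum_{k\ge1}\Big(8\rho\sqrt{\kappa n_k}+\sqrt{8n_kz_k}\Big).$$

Since $n_k=16^{1-k}n/(1+\rho)^2$, the series converges and $u\le C\sqrt{n(V+\ln(1/\delta))}$. By (10) and Step 1, the event (7) has probability at most $\frac43\cdot2\cdot\frac\delta3<\delta$. This proves (6) for fixed $\kappa$ and $\gamma$.

**Step 5: Uniformity in $\kappa$ and $\gamma$.** For each $\kappa\ge2$, apply the result at margin 0 with failure probability $2^{-\kappa}\delta$, and at the margins $\gamma_j=2^{-j}R$, $j\ge0$, with failure probabilities $2^{-\kappa-j-1}\delta$. These probabilities sum to $\delta$.

Given $\gamma$, use margin 0 if $D_\gamma=d$. Otherwise use the largest $\gamma_j\le\gamma$. Then both $j$ and $D_{\gamma_j}$ are at most $4^j\le\max\{1,4D_\gamma\}$. Since $L_{emp}^\gamma$ is nondecreasing in $\gamma$, (6) follows with a larger $C$. □

Theorem 2 makes no assumption about how the partition is found. It covers clustering, hashing by hyperplanes, and trees grown from the labels. It also covers HMLSVMs: on the region reaching a node, the mixed classifier has the same sign as the newly trained linear one, so every leaf is an intersection of halfspaces. When $D_\gamma\ge\kappa$, the term $\kappa^2$ is absorbed. An arbitrary convex partition then costs, up to the logarithm, no more than $\kappa$ hyperplanes.

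## 4 Lower Bounds

Call a finite set *$\gamma$-shattered* if every assignment of signs to it admits a convex partition into $\kappa$ cells in which all its points have depth greater than $\gamma$ and no cell contains both signs.

**Theorem 3.** *There are absolute constants $c>0$ and $\kappa_0$ with the following property. Let $\kappa\ge\kappa_0$, $R=1$ and $B=r$, and consider either case:*

*(a) $\gamma=0$, $d\ge4$, $\mathcal Z=\mathbb R^d$, and $U=\kappa d\ln\kappa+\kappa^2$;*

*(b) $0<\gamma\le1/20$, $d\ge\kappa/\gamma^2$, $\mathcal Z=\{\|x\|<1.1\}$, and $U=\kappa/\gamma^2+\kappa^2$.*

*Then some set of at least $cU$ points in the closed unit ball is $\gamma$-shattered. Moreover, for every $n\ge U$ there is a distribution under which, with probability at least $3/4$, some LLSVM with $\kappa$ convex cells satisfies*

$$L(f)\ge L^\gamma_{emp}(f)+\Gamma(f)+c\sqrt{U/n}.$$

*Proof.* For the shattering claim, it suffices to treat each summand of $U$ separately. In case (a), any finite set can be scaled into the unit ball. Note also that $\kappa-1$ halfspaces define a convex partition into $\kappa$ cells: assign each point to the first halfspace containing it, or to a last cell if there is none.

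**The term $\kappa d\ln\kappa$.** For $d\ge4$, unions of $k$ halfspaces in $\mathbb R^d$ have VC dimension $\Omega(dk\ln k)$ [Csikós *et al.*, 2019]. Take $k=\kappa-1$, and shift the hyperplanes slightly so that they contain no point of the shattered set.

**The term $\kappa^2$ in case (a).** It suffices to work in $\mathbb R^4$ and take cylinders. Let $q=\lfloor(\kappa-1)/4\rfloor$, and let $P$ be an open convex $q$-gon. Choose open halfplanes $Q_1,\dots,Q_q$ that cut off corners of $P$ with disjoint closures, and points $z_i\in P\cap Q_i$. Given signs $y_{ij}$ for the $q^2$ points $(z_i,z_j)$, define

$$\begin{aligned}\mathcal Z_i^+&=\{(u,v)\in P\times P:\ u\in Q_i,\ v\notin Q_j\text{ whenever }y_{ij}=-1\},\\ \mathcal Z_j^-&=\{(u,v)\in P\times P:\ v\in Q_j,\ u\notin Q_i\text{ whenever }y_{ij}=+1\}.\end{aligned}$$

These $2q$ sets are convex and disjoint. The rest of $P\times P$ consists of the pairs with neither coordinate in a corner, and it is convex. The complement of $P\times P$ is a union of $2q$ halfspaces, so it splits into $2q$ convex cells. This uses $4q+1\le\kappa$ cells. The point $(z_i,z_j)$ is interior to $\mathcal Z_i^+$ if $y_{ij}=1$, and to $\mathcal Z_j^-$ otherwise.

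**The term $\kappa/\gamma^2$.** Let $q=\lfloor1/(5\gamma^2)\rfloor$, and divide $(\kappa-1)q$ orthonormal vectors into blocks of size $q$. In each block that has positive points, let $a$ be their normalized sum, and take the halfspace $\langle a,x\rangle>1/(2\sqrt q)$. It contains exactly the positive points of that block. All points are at distance at least $1/(2\sqrt q)>\gamma$ from its boundary, and at distance $0.1$ from the boundary of $\mathcal Z$.

**The term $\kappa^2$ in case (b).** Let $q=\lfloor(\kappa-1)/2\rfloor$, and write $x^{(i)}$ for the coordinates of $x$. Since $3(0.65)^2>1.1^2$, at most two coordinates of a point of $\mathcal Z$ exceed $0.65$. For any tournament on $\{1,\dots,2q\}$, the sets

$$\mathcal Z_i=\{x\in\mathcal Z:\ x^{(i)}>0.65,\ x^{(j)}\le0.65\text{ for every }j\text{ that beats }i\},$$

together with $\{x\in\mathcal Z:\max_{i\le2q}x^{(i)}\le0.65\}$, therefore form a convex partition. For $i\le q<j\le 2q$, consider the point with coordinates $i$ and $j$ equal to $1/\sqrt2$ and all others zero. It lies in the winner's cell, at depth at least $1/\sqrt2-0.65>1/20$. Letting $i$ beat $j$ exactly when this point is positive shatters all $q^2$ such points.

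**From shattering to risk.** Take a shattered set of size $v$ with $c_1U\le v\le U$, where $c_1>0$ is absolute. Draw $x$ uniformly from it, and let $y$ be an independent uniform sign. Let $Y_x$ be the sum of the training labels at $x$. Choose a partition and constant local classifiers $\pm r$ that realize the majority label at every point. Then

$$L(f)=\frac12,\qquad L^\gamma_{emp}(f)=\frac12-\frac1{2n}\sum_x|Y_x|,\qquad\Gamma(f)\le2\sqrt{2\kappa/n}.$$

We have $\mathbb EY_x^2=n/v\ge1$ and $\mathbb EY_x^4\le4(n/v)^2$. Hölder's inequality gives $\mathbb E|Y_x|\ge\frac12\sqrt{n/v}$. Replacing one example changes $\sum_x|Y_x|$ by at most 2, so this sum has variance at most $n$. With probability at least $3/4$, it is at least $\frac12\sqrt{nv}-2\sqrt n$. On that event,

$$L(f)-L^\gamma_{emp}(f)-\Gamma(f)\ge\frac{\sqrt v/4-1-2\sqrt{2\kappa}}{\sqrt n}.$$

Since $v\ge c_1\kappa^2$, the right side is at least $\frac18\sqrt{v/n}$ once $\kappa_0$ is large enough. □

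Thus neither summand of $\kappa D_\gamma+\kappa^2$ can be removed from (6). For $\gamma=0$, $d\ge\kappa$ and $\rho\le\kappa^{O(1)}$, the upper bound matches the lower bound up to a constant, logarithm included. The same arguments also determine the capacity of convex partitions.

**Corollary 1.** *For $d\ge4$ and $\kappa\ge\kappa_0$, the largest $0$-shattered subset of $\mathbb R^d$ has size between $c(\kappa d\ln\kappa+\kappa^2)$ and $C(\kappa d+\kappa^2)\ln\kappa$. For $d\ge\kappa$, its size is $\Theta(\kappa d\ln\kappa)$.*

*Proof.* The lower bound is Theorem 3(a). If $q\ge p=\kappa d+4\kappa^2$ points are shattered, Lemma 2(i) gives $2^q\le2^\kappa(150\kappa^6q/p)^p$. Hence $q\le Cp\ln\kappa$. □

## 5 Conclusions

We extended the Rademacher bound for LLSVMs from one fixed partition to all convex partitions at once, keeping its complexity term and its $n^{-1/2}$ rate. Because the walls of a convex partition are tied together by short relations, learning them has complexity $\kappa D+\kappa^2$ rather than $\kappa^2D$. The upper and lower bounds on this complexity differ by at most the factor $\ln(\kappa+\rho)$. We have not determined whether the term $\kappa^2$ needs a logarithm, or whether quadratic growth already occurs in dimension three.

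## References

[Alon *et al.*, 2026] N. Alon, S. Hanneke, S. Moran, and T. Waknine. Uniform convergence at optimal rate and scale. arXiv:2610.24336, 2026.

[Attias and Kontorovich, 2024] I. Attias and A. Kontorovich. Fat-shattering dimension of k-fold aggregations. *Journal of Machine Learning Research*, 25, 2024.

[Aurenhammer *et al.*, 1998] F. Aurenhammer, F. Hoffmann, and B. Aronov. Minkowski-type theorems and least-squares clustering. *Algorithmica*, 20, 1998.

[Bennett *et al.*, 2000] K. P. Bennett, N. Cristianini, J. Shawe-Taylor, and D. Wu. Enlarging the margins in perceptron decision trees. *Machine Learning*, 41, 2000.

[Csikós *et al.*, 2019] M. Csikós, N. H. Mustafa, and A. Kupavskii. Tight lower bounds on the VC-dimension of geometric set systems. *Journal of Machine Learning Research*, 20, 2019.

[Dudley, 1978] R. M. Dudley. Central limit theorems for empirical measures. *Annals of Probability*, 6, 1978.

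[Goldberg and Jerrum, 1995] P. W. Goldberg and M. R. Jerrum. Bounding the Vapnik-Chervonenkis dimension of concept classes parameterized by real numbers. *Machine Learning*, 18, 1995.

[Gottlieb *et al.*, 2022] L.-A. Gottlieb, E. Kaufman, A. Kontorovich, and G. Nivasch. Learning convex polyhedra with margin. *IEEE Transactions on Information Theory*, 68, 2022.

[Hanneke and Kontorovich, 2026] S. Hanneke and A. Kontorovich. Sharp margin-based generalization bounds for realizable SVM. arXiv:2609.17845, 2026.

[Langford and Shawe-Taylor, 2002] J. Langford and J. Shawe-Taylor. PAC-Bayes and margins. In *Advances in Neural Information Processing Systems*, 2002.

[Larsen and Schalburg, 2025] K. G. Larsen and N. Schalburg. Tight generalization bounds for large-margin halfspaces. arXiv:2502.13692, 2025.

[León and Ziegler, 2018] E. León and G. M. Ziegler. Spaces of convex n-partitions. In *New Trends in Intuitive Geometry*. Springer, 2018.

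[Lugosi and Nobel, 1996] G. Lugosi and A. Nobel. Consistency of data-driven histogram methods for density estimation and classification. *Annals of Statistics*, 24, 1996.

[Matoušek, 2002] J. Matoušek. *Lectures on Discrete Geometry*. Springer, 2002.

[Maurey, 1991] B. Maurey. Some deviation inequalities. *Geometric and Functional Analysis*, 1, 1991.

[Meir and Zhang, 2003] R. Meir and T. Zhang. Generalization error bounds for Bayesian mixture algorithms. *Journal of Machine Learning Research*, 4, 2003.

[Wang *et al.*, 2015] D. Wang, X. Zhang, M. Fan, and X. Ye. An efficient classifier based on hierarchical mixing linear support vector machines. In *Proceedings of the International Joint Conference on Artificial Intelligence*, 2015.
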